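# On the bias and variance of noisy primal-dual gradient flow dynamics: dual noise acts as a barrier

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how much of the noise amplification of primal-dual gradient flow dynamics based on the proximal augmented Lagrangian is actually variance. The known bound on the mean-squared error grows linearly with the number of constraints, even if most of them are redundant. We consider convex composite problems that satisfy Slater's condition and whose smooth part is strongly convex with a Lipschitz gradient. We show that white noise in the dual update centers the primal variable near the minimizer of an explicit smoothed problem. In our bound on the time-averaged mean-squared distance from this point, the number of constraints is replaced by the rank of the constraint matrix times the logarithm of a condition number. Any larger error is therefore bias. The bound is of optimal order up to the logarithm, and for quadratic problems both the logarithm and the bias disappear. For linear inequality constraints the smoothing is a barrier, and under weak augmentation the resulting bias can asymptotically exhaust the known bound, even with a single primal variable.**

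***Index Terms*—Bias and variance, central path, distributed optimization, noise amplification, primal-dual dynamics, proximal augmented Lagrangian, Wasserstein distance.**

## I. Introduction

The proximal augmented Lagrangian [1] turns the minimization of a nonsmooth function $f(x)+g(Tx)$, with $T\in\mathbb R^{k\times n}$, into a smooth saddle-point problem. The associated primal-dual flows can be implemented over networks, and their stability is well understood [1]–[3].

Mohammadi and Jovanović [4] added white noise of intensities $s_1$ and $s_2$ to the primal and dual updates. For $m_f$-strongly convex $f$, they bounded the mean-squared primal error, which they call noise or variance amplification, by $(ns_1+ks_2)/(2m_f)$. On a network, $k$ is the number of edges and can be of order $n^2$. Yet their exact formula for distributed averaging contains only $n-1$ dual modes [4, Proposition 1]. This discrepancy suggests a question: can a nonsmooth $g$ channel the noise of $k$ multipliers into fluctuations of far fewer primal variables?

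In this paper, we show that the noise of all $k$ multipliers can reach the primal variable, but that it arrives as an offset. Let $\nabla f$ be $L_f$-Lipschitz, let $g$ be closed, proper, and convex, and let Slater's condition hold. We identify a point $\hat x$ from which the time-averaged mean-squared distance of $x(t)$ is at most

$$\frac{ns_1+2rs_2\log(12\kappa)}{m_f},\qquad r:=\operatorname{rank}T,\quad \kappa:=\frac{L_f+\mu+\|T\|^2/\mu}{m_f},$$

where $\mu$ is the augmentation parameter. The bound is uniform in $g$ and involves $k$ only through $\|T\|$. For linear inequality constraints, $\hat x$ tends as $\mu\to\infty$ to the point of the central path with barrier weight $s_2/2$.

Besides [4], errors measured from the optimal solution have been studied for quadratic problems [5] and for strongly convex-strongly concave problems [6]. A bias caused by sampling inside the nonlinearity is identified in [7], whereas our drift is exact. The bias of a primal-dual diffusion used as a sampler is analyzed in [8]. The closest estimate to ours is [9, Theorem 4], which bounds the distance of min-max Langevin dynamics from an entropy-regularized equilibrium. It requires strong concavity, and it scales with the squared condition number and the total variance of both players. That a Langevin sampler coupled to gradient descent approximately minimizes a log-partition function is the principle behind persistent contrastive divergence, which is analyzed in [10] by separating time scales. We need neither strong concavity, nor time-scale separation, nor a mixing rate.

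Our storage function combines a Euclidean and a Wasserstein distance. This device follows [11], and we use an inequality from [12]. The new ingredients are the reference distribution and a comparison of partition functions that loses only $r$ dimensions.

Section II introduces the dynamics and the point $\hat x$. Section III settles the quadratic case and Section IV proves the main result. Section V treats inequality constraints and networks, and Section VI concludes.

## II. Proximal augmented Lagrangian

Consider the problem

$$\underset{x,z}{\text{minimize}}\ \ f(x)+g(z)\qquad\text{subject to}\ \ Tx=z. \tag{1}$$

The following assumption holds throughout.

*Assumption 1:* The function $f:\mathbb R^n\to\mathbb R$ is $m_f$-strongly convex with an $L_f$-Lipschitz gradient. The function $g:\mathbb R^k\to\mathbb R\cup\{\infty\}$ is closed, proper, and convex. The matrix $T$ is nonzero and its range meets the relative interior $\operatorname{ri}\operatorname{dom}g$.

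For $\mu>0$, the proximal augmented Lagrangian [1] is $\mathcal L_\mu(x;\nu)=f(x)+K(Tx,\nu)$, where

$$K(z,\nu):=\min_{z'}\Big(g(z')+\nu^T(z-z')+\tfrac1{2\mu}\|z-z'\|^2\Big)=\mathrm M_{\mu g}(z+\mu\nu)-\tfrac\mu2\|\nu\|^2 \tag{2}$$

and $\mathrm M_{\mu g}$ is the Moreau envelope. We have

$$\nabla_\nu K=z-\mathbf{prox}_{\mu g}(z+\mu\nu),\qquad \nabla_zK=\nu+\tfrac1\mu\nabla_\nu K. \tag{3}$$

In $z$, the function $K$ is convex with a $(1/\mu)$-Lipschitz gradient. In $\nu$, it is concave with a $\mu$-Lipschitz gradient.

### A. Noise amplification

The noisy dynamics of [4] are

$$\mathrm dx=-\nabla_x\mathcal L_\mu\,\mathrm dt+\mathrm dw_1,\qquad \mathrm d\nu=\nabla_\nu\mathcal L_\mu\,\mathrm dt+\mathrm dw_2. \tag{4}$$

Here, $w_1$ and $w_2$ are independent Wiener processes with covariances $s_iIt$, $s_i>0$. The initial state is independent of them and has a finite second moment. Since the drift is globally Lipschitz, (4) has a unique solution with finite second moments. For $c\in\mathbb R^n$, let

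$$\mathcal J(c):=\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau\mathbb E\|x(t)-c\|^2\,\mathrm dt. \tag{5}$$

The noise amplification is $J:=\mathcal J(x^\star)$, where $x^\star$ solves (1). By [4, Theorem 3],

$$J\le\frac{ns_1+ks_2}{2m_f}. \tag{6}$$

Let $\mathcal A$ be the affine hull of $\operatorname{dom}g$ and let $V$ be the subspace parallel to $\mathcal A$. By Assumption 1, $\operatorname{dom}g\subset V+\operatorname{Range}(T)$. Thus, by (2), the component of $\nu$ orthogonal to this sum does not enter $\mathcal L_\mu$, and discarding it leaves $x(t)$ unchanged. In Sections III and IV we may therefore assume that

$$V+\operatorname{Range}(T)=\mathbb R^k. \tag{7}$$

### B. The smoothed problem

Set $\theta:=s_2/2$. We replace the supremum in the identity $g(z)=\sup_\nu K(z,\nu)$ by a soft maximum,

$$\hat g(z):=\theta\log\int_V e^{K(z,\nu)/\theta}\,\mathrm d\nu\quad\text{for }z\in\mathcal A, \tag{8}$$

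and let $\hat g:=\infty$ off $\mathcal A$. If $V=\{0\}$, the integral means evaluation at zero. Logarithms of Laplace-type integrals are familiar as barriers in interior-point theory [13], [14]. Let $\rho_z$ be the probability density on $V$ proportional to $e^{K(z,\cdot)/\theta}$, when it exists.

*Lemma 1:* The function $\hat g$ is closed, proper, and convex, with domain $\operatorname{ri}\operatorname{dom}g$. On this domain, $\partial\hat g(z)=\mathbb E_{\rho_z}[\nu]+V^\perp$.

*Proof:* See Appendix A. ∎

We can now define the point around which the dynamics fluctuate and the size of these fluctuations:

$$\hat x:=\operatorname*{argmin}_x\ f(x)+\hat g(Tx),\qquad \hat J:=\mathcal J(\hat x). \tag{9}$$

## III. Quadratic optimization problems

When (4) is linear, the rank of $T$ can replace $k$ in (6). The reason is the signature symmetry of the generator, which also characterizes reciprocal systems [15].

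*Theorem 1:* Let $f$ be quadratic, and let $g$ be a convex quadratic function on an affine set $\mathcal A$ and $\infty$ elsewhere. Then $\hat x=x^\star$ and

$$J\le\frac{ns_1+rs_2}{2m_f}.$$

*Proof:* The map $\mathbf{prox}_{\mu g}$ is affine with range $\mathcal A$. By (3), the Hessian of $\mathcal L_\mu$ is the constant matrix

$$\mathcal H=\begin{bmatrix}H&F^T\\F&-D\end{bmatrix},\qquad H\succeq m_fI,\quad D\succeq0,\quad \operatorname{Null}(D)=V^\perp,\quad F=(I-D/\mu)T.$$

The integral in (8) is Gaussian with a covariance that does not depend on $z$. Hence $\hat g-g$ is constant on $\mathcal A$, and $\hat x=x^\star$.

The generator of (4) is $A=-\Sigma\mathcal H$ with $\Sigma=\operatorname{diag}(I,-I)$, and $A+A^T=-2\operatorname{diag}(H,D)$. An eigenvector $(x,\nu)$ whose eigenvalue has a nonnegative real part must satisfy $x=0$, $D\nu=0$, and $T^T\nu=F^T\nu=0$. By (7), $\nu=0$ as well, so $A$ is Hurwitz.

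Let $Y\succeq0$ solve $AY+YA^T=-\operatorname{diag}(I,0)$. Since $A\mathcal H^{-1}=-\Sigma$, the matrix

$$X=(s_1+s_2)Y-\tfrac{s_2}2\mathcal H^{-1}$$

solves $AX+XA^T=-\operatorname{diag}(s_1I,s_2I)$. It is therefore the steady-state covariance. Denote the leading $n\times n$ blocks of $X$, $Y$, and $\mathcal H^{-1}$ by $X_1$, $Y_1$, and $G$. Taking the trace of the equation for $Y$ gives $\operatorname{trace}(HY_1)\le n/2$.

If $\mathcal H(x,\nu)=(b,0)$, then $b^TGb=x^THx+\nu^TD\nu$, so $G\succeq0$. For $u\in\operatorname{Null}(T)$ we have $\mathcal H(u,0)=(Hu,0)$, so $GHu=u$. Thus $GH$ has nonnegative eigenvalues, at least $n-r$ of which equal one. Consequently,

$$m_fJ\le\operatorname{trace}(HX_1)\le\tfrac12\big((s_1+s_2)n-s_2(n-r)\big)=\tfrac12(ns_1+rs_2).\qquad∎$$

This bound is tight. For $f(x)=\frac{m_f}2\|x\|^2$, $g$ the indicator of $\{0\}$, and $T$ of full row rank, it is approached as $\|T\|\to0$ [4, Theorem 1]. Appending zero rows to $T$ gives the same conclusion for every $k\ge r$.

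## IV. Beyond quadratic problems

For general $g$, Theorem 1 fails, as Section V shows. A storage function containing $\|\nu-\nu^\star\|^2$ gains $ks_2$ per unit time through Itô's formula. To avoid this term, we measure the distance between the *distribution* of $\nu$ and a reference distribution.

### A. Centering and the reference distribution

By Lemma 1 and subdifferential calculus [16, Theorems 23.8 and 23.9], there is a vector $\hat\nu\in\mathbb E_{\rho_{T\hat x}}[\nu]+V^\perp$ with $\nabla f(\hat x)+T^T\hat\nu=0$. Replace $f(x)$ by $f(\hat x+x)+\hat\nu^TTx$ and $g(z)$ by $g(T\hat x+z)-\hat\nu^Tz$. By (2), the new Lagrangian is $\mathcal L_\mu(\hat x+x;\hat\nu+\nu)$, so the dynamics are merely translated. Since $K(T\hat x,\cdot)$ is constant along $V^\perp$, we may assume that

$$\hat x=0,\qquad\nabla f(0)=0,\qquad 0\in\operatorname{ri}\operatorname{dom}g,\qquad\mathbb E_{\rho_0}[\nu]=0. \tag{10}$$

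Fix $\epsilon\in(0,1)$, set $\alpha:=\epsilon m_f$ and $R:=\kappa^2m_f/\epsilon$, and define

$$d(\nu):=\min_x\Big(\tfrac\alpha2\|x\|^2+K(Tx,\nu)\Big),\qquad \Xi(\nu):=\frac{\|T^T\nu\|^2}{2R}-K(0,\nu). \tag{11}$$

Our reference distribution $\sigma$ has a density on $\mathbb R^k$ proportional to $e^{d/\theta}$.

To see that $\sigma$ exists, let $x$ range over the unit ball and let $z'$ range over a ball about $0$ in $V$ on which $g$ is bounded. By (7), the vectors $Tx-z'$ fill a ball about $0$ in $\mathbb R^k$. Hence (2) gives $d(\nu)\le C-c\|\nu\|$ for some $c,C>0$. Strong convexity in (11) gives

$$d(\nu)\ge K(0,\nu)-\frac{\|T^T\nabla_zK(0,\nu)\|^2}{2\alpha}\ge-C'(1+\|\nu\|^2).$$

Thus $\sigma$ is well defined and has a finite second moment and finite entropy.

The next lemma is the step that removes $k$. Both integrals in it are $k$-dimensional, but their ratio is exponential only in $r$.

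*Lemma 2:* Under (7) and (10),

$$\Gamma:=\log\frac{\int_{\mathbb R^k}e^{-\Xi/\theta}\,\mathrm d\nu}{\int_{\mathbb R^k}e^{d/\theta}\,\mathrm d\nu}\ \le\ 2r\log\frac{4\kappa}\epsilon. \tag{12}$$

*Proof:* See Appendix B. ∎

### B. A storage function on the space of distributions

For a random vector $\xi$, let $W(\xi,\sigma)$ be the quadratic Wasserstein distance between its law and $\sigma$, and let $h(\xi)$ be its differential entropy. We use [12, Lemma 5]: if $\xi$ has a finite second moment and $\omega\sim\mathcal N(0,2\gamma I)$ is independent of $\xi$, then

$$W^2(\xi+\omega,\sigma)\le W^2(\xi,\sigma)+2\gamma\big(h(\xi+\omega)-h(\sigma)\big). \tag{13}$$

We write $\mathrm D^+$ for the upper right Dini derivative in time.

*Lemma 3:* The continuous function $S_1(t):=\frac12\mathbb E\|x(t)\|^2+\frac12W^2(\nu(t),\sigma)$ satisfies

$$\mathrm D^+S_1\le-\Big(m_f-\frac\alpha2\Big)\mathbb E\|x\|^2+\frac{\mathbb E\|T^T\nu\|^2}{2R}+\frac{ns_1}2+\theta\Gamma. \tag{14}$$

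*Proof:* Fix $t$, and write $(x,\nu)=(x(t),\nu(t))$ and $v=\nabla_\nu K(Tx,\nu)$. On an extension of the probability space, choose $\nu'\sim\sigma$ with $\mathbb E\|\nu-\nu'\|^2=W^2(\nu,\sigma)$. For $\eta>0$, let

$$\nu_\eta:=\nu+\eta v+w_2(t+\eta)-w_2(t).$$

The relative entropy of $\nu_\eta$ with respect to the density proportional to $e^{-\Xi/\theta}$ is nonnegative. Hence

$$\theta h(\nu_\eta)\le\mathbb E\,\Xi(\nu_\eta)+\theta\log\int e^{-\Xi/\theta},$$

while $\theta h(\sigma)=-\mathbb E\,d(\nu')+\theta\log\int e^{d/\theta}$. Applying (13) with $\xi=\nu+\eta v$ and $\gamma=\theta\eta$ yields

$$W^2(\nu_\eta,\sigma)\le\mathbb E\|\nu+\eta v-\nu'\|^2+2\eta\big(\mathbb E\,\Xi(\nu_\eta)+\mathbb E\,d(\nu')+\theta\Gamma\big).$$

Because the drift is Lipschitz and the noise is additive, $\nu(t+\eta)-\nu_\eta$ is $O(\eta^{3/2})$ in $L^2$. The triangle inequality then gives $W^2(\nu(t+\eta),\sigma)\le W^2(\nu_\eta,\sigma)+o(\eta)$. Also, $\mathbb E\,\Xi(\nu_\eta)\to\mathbb E\,\Xi(\nu)$ as $\eta\to0$, since $\nabla\Xi$ is Lipschitz. Combining these facts with Itô's formula for $\|x\|^2$, we obtain

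$$\mathrm D^+S_1\le\mathbb E\big[-x^T\nabla_x\mathcal L_\mu+(\nu-\nu')^Tv+\Xi(\nu)+d(\nu')\big]+\frac{ns_1}2+\theta\Gamma.$$

By (10), the convexity-concavity of $K$, and the definition of $d$,

$$\begin{aligned}-x^T\nabla_x\mathcal L_\mu&\le-m_f\|x\|^2+K(0,\nu)-K(Tx,\nu),\\(\nu-\nu')^Tv&\le K(Tx,\nu)-K(Tx,\nu'),\\ d(\nu')&\le\tfrac\alpha2\|x\|^2+K(Tx,\nu').\end{aligned}$$

Summing these inequalities and substituting the definition of $\Xi$ gives (14). ∎

The last three inequalities hold pointwise, so the proof requires no information about the dependence between $x$ and $\nu$.

### C. Controlling the multipliers through a linear filter

It remains to absorb the term $\mathbb E\|T^T\nu\|^2$ in (14). We use the fact that $g$ does not appear in the dynamics of $T^T\nu+\mu x$.

*Lemma 4:* The function $S_2(t):=\mathbb E\|T^T\nu(t)+\mu x(t)\|^2/(2R\mu)$ satisfies

$$\dot S_2\le-\frac{\mathbb E\|T^T\nu\|^2}{2R}+\frac\alpha2\,\mathbb E\|x\|^2+\frac\epsilon2(ns_1+rs_2). \tag{15}$$

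*Proof:* Let $y:=T^T\nu$. By (3) and (4),

$$\mathrm d(y+\mu x)=-\mu\big(y+\nabla f(x)\big)\mathrm dt+\mu\,\mathrm dw_1+T^T\mathrm dw_2.$$

Since $\nabla f(0)=0$,

$$\begin{aligned}2(y+\mu x)^T(y+\nabla f)&=\|y+\mu x+\nabla f\|^2+\|y\|^2-\|\nabla f\|^2-\mu^2\|x\|^2\\&\ge\|y\|^2-(L_f^2+\mu^2)\|x\|^2.\end{aligned}$$

Itô's formula therefore gives

$$2R\dot S_2\le-\mathbb E\|y\|^2+(L_f^2+\mu^2)\,\mathbb E\|x\|^2+\mu ns_1+s_2\|T\|_F^2/\mu.$$

Finally, $L_f^2+\mu^2\le\alpha R$, $\mu\le\epsilon R$, and $\|T\|_F^2/\mu\le r\|T\|^2/\mu\le r\epsilon R$. ∎

### D. General convex $g$

We now combine the three lemmas into our main result.

*Theorem 2:* Let Assumption 1 hold, let $r=\operatorname{rank}T$, and let $\kappa=(L_f+\mu+\|T\|^2/\mu)/m_f$. For every $\epsilon\in(0,1)$, the mean-squared distance of the primal variable in (4) from the point $\hat x$ in (9) satisfies

$$\hat J\ \le\ \frac{1+\epsilon}{1-\epsilon}\cdot\frac{ns_1+2rs_2\log(4\kappa/\epsilon)}{2m_f}. \tag{16}$$

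*Proof:* Let $S:=S_1+S_2\ge0$. Adding (14) and (15), and using (12) and $\log(4\kappa/\epsilon)\ge1$, we get

$$\mathrm D^+S\le-(1-\epsilon)m_f\,\mathbb E\|x\|^2+\frac{1+\epsilon}2\Big(ns_1+2rs_2\log\frac{4\kappa}\epsilon\Big).$$

Both $S$ and the right-hand side are continuous in time, so this inequality can be integrated over $[0,\tau]$. Since $S(0)<\infty$ and $S(\tau)\ge0$, dividing by $\tau$ and letting $\tau\to\infty$ proves (16). ∎

The choice $\epsilon=1/3$ gives the bound stated in the introduction.

*Corollary 1:* Under Assumption 1, let $B:=(ns_1+2rs_2\log(12\kappa))/m_f$. Then the time-averaged variance satisfies

$$\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau\mathbb E\|x(t)-\mathbb Ex(t)\|^2\,\mathrm dt\le B,$$

and for every $c\in\mathbb R^n$, in particular for $c=x^\star$,

$$\Big|\sqrt{\mathcal J(c)}-\|\hat x-c\|\Big|\le\sqrt B. \tag{17}$$

*Proof:* The first claim holds because the mean minimizes the mean-squared distance. The second follows from the triangle inequality in $L^2$ on each finite horizon. ∎

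Thus, up to an additive error $\sqrt B$, the root of the noise amplification can be found by solving two static convex problems. If the rows of $T$ have unit norm, then $\|T\|^2\le k$, and $B$ grows at most logarithmically with $k$. By Jensen's inequality, the running average of $x(t)$ is also asymptotically within $\sqrt B$ of $\hat x$ in root mean square. Averaging therefore cannot remove an error that is much larger than $\sqrt B$.

## V. Application to inequality constraints and distributed optimization

### A. Dual noise as a barrier

Let $g$ be the indicator of $\{z\le b\}$ and assume that $Tx<b$ for some $x$. Denote the slacks by $\delta_i(x):=b_i-(Tx)_i$. The point of the central path [17, Section 11.2] with weight $\theta=s_2/2$ is

$$x^{\rm c}:=\operatorname*{argmin}_x\ f(x)-\theta\sum_{i=1}^k\log\delta_i(x).$$

Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

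*Proposition 1:* For these constraints, $\hat x$ minimizes

$$f(x)+\theta\sum_{i=1}^k\beta\Big(\frac{\delta_i(x)}{\sqrt{\mu\theta}}\Big),\qquad\beta(u):=\log\Big(\Phi(u)+\frac{\phi(u)}u\Big),$$

over the strictly feasible set. Moreover,

$$\|\hat x-x^\star\|^2\le\frac{s_2}{2m_f}\sum_{i=1}^k\exp\Big(-\frac{\delta_i(x^\star)^2}{\mu s_2}\Big), \tag{18}$$

$$\|\hat x-x^{\rm c}\|^2\le\frac{\pi\|T\|^2}{2\mu m_f}\cdot\frac{ks_2}{2m_f}. \tag{19}$$

*Proof:* See Appendix C. ∎

The barrier $\beta$ is logarithmic near zero and has a Gaussian tail. By (17) and (18), constraints whose slack at $x^\star$ is much larger than $\sqrt{\mu s_2}$ contribute almost no bias, although (6) counts them in full. When the augmentation is weak, (19) shows that the bias can be as large as (6) permits.

*Corollary 2:* Let $f(x)=\frac{m_f}2\|x\|^2$ and let the constraints $Tx\le0$ be strictly feasible. Then

$$\sqrt J\ge\Bigg(1-\sqrt{\frac{\pi\|T\|^2}{2\mu m_f}}\Bigg)\sqrt{\frac{ks_2}{2m_f}}-\sqrt B.$$

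*Proof:* Here $x^\star=0$. Taking the inner product of the optimality condition for $x^{\rm c}$ with $x^{\rm c}$ gives $m_f\|x^{\rm c}\|^2=k\theta$. Now apply (17) and (19). ∎

For example, take $n=1$ and $T=\lambda\mathbb 1/\sqrt k$ with $\lambda>0$, which repeats the constraint $x\le0$ a total of $k$ times. The variance bound $B$ does not depend on $k$. Nevertheless, the ratio of $J$ to the right-hand side of (6) tends to one as $k\to\infty$ and then $\lambda\to0$. Hence $k$ cannot be replaced by $r$ in (6), and the change of center in Theorem 2 is necessary.

### B. Order constraints on a complete graph

Let $n$ agents have costs $\frac{m_f}2x_i^2$, and let each edge $i<j$ of the complete graph enforce $x_i\le x_j$. Then $T$ has rows $(e_i-e_j)^T$, and

$$k=n(n-1)/2,\qquad r=n-1,\qquad \|T\|^2=n.$$

At the optimal solution, all agents agree on zero.

*Proposition 2:* For this problem, fix $m_f$, $s_1$, and $s_2$, and let $\mu=n^2$. Let $\chi\in\mathbb R^n$ list in increasing order the zeros of the Hermite polynomial $H_n$ for the weight $e^{-u^2}$. As $n\to\infty$,

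$$J=(1+o(1))\frac{n^2s_2}{4m_f},\qquad \mathcal J\Big(\sqrt{\tfrac{s_2}{2m_f}}\,\chi\Big)=O(n\log n).$$

*Proof:* The central point is the unique increasing solution of

$$m_fx_i=\theta\sum_{j\ne i}(x_i-x_j)^{-1}.$$

Evaluating $H_n''-2uH_n'+2nH_n=0$ at the zeros gives Stieltjes' relation $\chi_i=\sum_{j\ne i}(\chi_i-\chi_j)^{-1}$ [18, Section 6.7]. Hence $x^{\rm c}=\sqrt{\theta/m_f}\,\chi$. We have $\|x^{\rm c}\|^2=ks_2/(2m_f)$ and $B=O(n\log n)$, and (19) gives $\|\hat x-x^{\rm c}\|^2=O(n)$. Both claims follow from (17). ∎

The scaled zeros $\chi_i/\sqrt{2n}$ are classically known to approach the semicircle law on $[-1,1]$. Zero-mean noise on the edges thus spreads the agents into a nearly deterministic semicircular profile of radius $\sqrt{ns_2/m_f}$. In contrast, the $n-1$ constraints $x_i\le x_{i+1}$ describe the same feasible set and give $J=O(n)$ by (6).

## VI. Concluding remarks

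Under strong convexity, smoothness of $f$, and Slater's condition, we have separated the noise amplification of the proximal primal-dual flow into an explicit offset and a fluctuation. The fluctuation is governed by the primal dimension and the rank of the constraint matrix, up to the logarithm of a condition number. The offset comes from a soft maximum over the multipliers, which for linear inequalities is an interior-point barrier.

Theorem 1 shows that the logarithm is unnecessary for quadratic problems. We have not determined whether it can be removed for general $g$. Our bounds concern time averages of the continuous-time dynamics, and we have not treated discretizations.

## Appendix

### A. Proof of Lemma 1

Convexity of $\hat g$ follows from convexity of $K(\cdot,\nu)$ and Hölder's inequality. Lower semicontinuity follows from Fatou's lemma, and $\hat g>-\infty$ because the integrand is positive.

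If $z\in\mathcal A\setminus\operatorname{ri}\operatorname{dom}g$, there is a nonzero $e\in V$ with $e^T(z-z')\ge0$ for all $z'\in\operatorname{dom}g$. By (2), $K(z,\cdot)$ is nondecreasing along $e$, so the integral in (8) diverges.

If $z$ lies in a compact subset of $\operatorname{ri}\operatorname{dom}g$, take $z'=z+c\nu/\|\nu\|$ in (2) with a small $c>0$. This gives $K(z,\nu)\le C-c\|\nu\|$ for $\nu\in V$, uniformly in $z$. Hence $\hat g(z)$ is finite. As $\nabla K$ grows at most linearly, we may differentiate under the integral, and the gradient of $\hat g$ along $\mathcal A$ is $\mathbb E_{\rho_z}[P_V\nabla_zK]$, where $P_V$ is the orthogonal projection onto $V$. Integration by parts gives $\mathbb E_{\rho_z}[P_V\nabla_\nu K]=0$. By (3), the gradient therefore equals $\mathbb E_{\rho_z}[\nu]$. ∎

### B. Proof of Lemma 2

In Steps 1–4 we assume that $V=\mathbb R^k$ and write $\rho=\rho_0$. Step 5 removes this assumption.

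*Step 1: a log-concave function of $r$ variables.* Let $\mathcal U:=\operatorname{Range}(T^T)$ and $a(\nu):=T^T\nabla_zK(0,\nu)\in\mathcal U$. By (10) and Appendix A, $\mathbb E_\rho[a]=0$. For $p\in\mathcal U$, define

$$d_p(\nu):=\min_{u\in\mathcal U}\Big(\tfrac\alpha2\|u\|^2+K(Tu,\nu)-p^Tu\Big),\qquad Z(p):=\frac{\int e^{d_p(\nu)/\theta}\,\mathrm d\nu}{\int e^{K(0,\nu)/\theta}\,\mathrm d\nu}.$$

Note that $d_0=d$. As a minimum of jointly concave functions, $d_p(\nu)$ is concave in $(p,\nu)$. Marginals of log-concave functions are log-concave [19], so $Z$ is log-concave.

The function being minimized is $\alpha$-strongly convex, and its gradient is Lipschitz with constant $\ell:=\alpha+\|T\|^2/\mu$. At $u=0$, its value is $K(0,\nu)$ and its gradient is $a-p$. Therefore,

$$\mathbb E_\rho\,e^{-\|p-a\|^2/(2\alpha\theta)}\ \le\ Z(p)\ \le\ \mathbb E_\rho\,e^{-\|p-a\|^2/(2\ell\theta)}. \tag{20}$$

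*Step 2: $Z(0)$ is comparable to $\sup Z$.* This step is in the spirit of Fradelizi's comparison [20] between the maximum of a log-concave density and its value at the barycenter. Let

$$q(p):=(2\pi\alpha\theta)^{-r/2}\,\mathbb E_\rho\,e^{-\|p-a\|^2/(2\alpha\theta)}.$$

This is a probability density on $\mathcal U$ with mean zero. By (20),

$$q\le(2\pi\alpha\theta)^{-r/2}Z,\qquad \int_{\mathcal U}Z\le(2\pi\ell\theta)^{r/2}.$$

The function $Z^{-1/2}$ is convex, so Jensen's inequality gives $Z(0)^{-1/2}\le\int qZ^{-1/2}$. For any $p_0\in\mathcal U$, log-concavity now yields

$$\begin{aligned}\sqrt{\frac{Z(p_0)}{Z(0)}}&\le(2\pi\alpha\theta)^{-r/2}\int_{\mathcal U}\sqrt{Z(p)Z(p_0)}\,\mathrm dp\\&\le(2\pi\alpha\theta)^{-r/2}\int_{\mathcal U}Z\Big(\frac{p+p_0}2\Big)\mathrm dp\ \le\ 2^r\Big(\frac\ell\alpha\Big)^{r/2}.\end{aligned}$$

Thus $Z(p_0)\le(4\ell/\alpha)^rZ(0)$. Average this inequality over $p_0\sim\mathcal N(0,(8R-\alpha)\theta I)$ on $\mathcal U$, and use the lower bound in (20), to get

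$$\Big(\frac\alpha{8R}\Big)^{r/2}\mathbb E_\rho\,e^{-\|a\|^2/(16R\theta)}\le\Big(\frac{4\ell}\alpha\Big)^rZ(0). \tag{21}$$

*Step 3: from $a$ to $T^T\nu$.* Let $y=T^T\nu$ and $Z_R:=\mathbb E_\rho\,e^{-\|y\|^2/(2R\theta)}$, so that $e^\Gamma=Z_R/Z(0)$. Let $\tilde\rho$ be the density proportional to $e^{-\Xi/\theta}$. By (3) and (11),

$$a=\Big(I+\frac{T^TT}{\mu R}\Big)y-\frac1\mu T^T\nabla\Xi.$$

Since $\|T\|^2\le\mu R$, the gradient $\nabla\Xi$ is $2\mu$-Lipschitz and

$$\|a\|^2\le8\|y\|^2+2\|T^T\nabla\Xi\|^2/\mu^2.$$

For each $e\in\mathbb R^k$, integration by parts gives

$$\mathbb E_{\tilde\rho}(e^T\nabla\Xi)^2=\theta\,\mathbb E_{\tilde\rho}[e^T(\nabla^2\Xi)e]\le2\mu\theta\|e\|^2,$$

where the Hessian exists almost everywhere. Summing over the columns of $T$ gives

$$\mathbb E_{\tilde\rho}\|T^T\nabla\Xi\|^2\le2\mu\theta\|T\|_F^2\le2\mu^2\theta rR.$$

By Jensen's inequality,

$$\mathbb E_\rho\,e^{-\|a\|^2/(16R\theta)}\ge Z_R\,\mathbb E_{\tilde\rho}\,e^{-\|T^T\nabla\Xi\|^2/(8R\theta\mu^2)}\ge Z_R\,e^{-r/4}. \tag{22}$$

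*Step 4: constants.* We have $R/\alpha=(\kappa/\epsilon)^2$ and $\ell/\alpha\le\kappa/\epsilon$. Combining (21) and (22),

$$e^\Gamma\le\big(8\sqrt2\,e^{1/4}\big)^r(\kappa/\epsilon)^{2r}\le(4\kappa/\epsilon)^{2r}.$$

*Step 5: general $V$.* For $\gamma>0$, let

$$g^\gamma(z):=g(P_Vz)+\|P_{V^\perp}z\|^2/(2\gamma),$$

and mark the associated functions with the superscript $\gamma$. Then $g^\gamma\le g$, so $d^\gamma\le d$. The origin is interior to $\operatorname{dom}g^\gamma$, and

$$K^\gamma(0,\nu)=K(0,\nu)-\frac{\gamma\mu}{2(\gamma+\mu)}\|P_{V^\perp}\nu\|^2.$$

Since $K(0,\nu)$ depends only on $P_V\nu$, the density $\rho_0^\gamma$ is the product of $\rho_0$ and a centered Gaussian. It therefore has mean zero, and Steps 1–4 apply to $g^\gamma$:

$$\int e^{-\Xi^\gamma/\theta}\le(4\kappa/\epsilon)^{2r}\int e^{d^\gamma/\theta}\le(4\kappa/\epsilon)^{2r}\int e^{d/\theta}.$$

As $\gamma\downarrow0$, we have $\Xi^\gamma\downarrow\Xi$, and monotone convergence proves (12). ∎

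### C. Proof of Proposition 1

The function $K$ is a sum over coordinates. For a coordinate with slack $\delta>0$, the summand is $-\mu\nu^2/2$ when $\nu\le\delta/\mu$, and $-\delta\nu+\delta^2/(2\mu)$ otherwise. With $u=\delta/\sqrt{\mu\theta}$, its contribution to the integral in (8) is the factor

$$\sqrt{2\pi\theta/\mu}\,\big(\Phi(u)+\phi(u)/u\big).$$

This proves the first claim.

Let $\Psi(u):=u\Phi(u)+\phi(u)$ and $\vartheta(u):=-u\beta'(u)=\phi(u)/\Psi(u)$. Since $\Psi'=\Phi$, we have $\Psi\ge\phi(0)$ on $[0,\infty)$. We also have $\Psi\ge\sqrt{2/\pi}\,\Phi$ there, because the difference vanishes at zero and its derivative is at least $1/2-1/\pi$. Hence

$$\vartheta(u)\le e^{-u^2/2},\qquad 0\le1-\vartheta(u)\le u\sqrt{\pi/2}. \tag{23}$$

With $u_i=\delta_i(\hat x)/\sqrt{\mu\theta}$, the optimality condition for $\hat x$ reads

$$\nabla f(\hat x)+T^T\hat\nu=0,\qquad\hat\nu_i=\theta\,\vartheta(u_i)/\delta_i(\hat x).$$

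To prove (18), we adapt the usual duality-gap argument for the central path. As $\hat x$ is feasible, $\nabla f(x^\star)^T(\hat x-x^\star)\ge0$. Strong convexity then gives

$$m_f\|\hat x-x^\star\|^2\le\nabla f(\hat x)^T(\hat x-x^\star)=\sum_i\hat\nu_i\big(\delta_i(\hat x)-\delta_i(x^\star)\big).$$

A term is positive only if $\delta_i(\hat x)>\delta_i(x^\star)$. In that case, by (23), it is at most

$$\theta\,\vartheta(u_i)\le\theta\exp\big(-\delta_i(x^\star)^2/(\mu s_2)\big).$$

Summing proves (18).

To prove (19), note that the objective defining $x^{\rm c}$ is $m_f$-strongly convex. Its gradient at $\hat x$ is $T^Te$, where $e_i=\theta(1-\vartheta(u_i))/\delta_i(\hat x)$. By (23), $0\le e_i\le\sqrt{\pi\theta/(2\mu)}$. Therefore

$$m_f\|\hat x-x^{\rm c}\|\le\|T\|\sqrt{k\pi\theta/(2\mu)},$$

which is (19). ∎

## References

[1] N. K. Dhingra, S. Z. Khong, and M. R. Jovanović, "The proximal augmented Lagrangian method for nonsmooth composite optimization," *IEEE Trans. Automat. Control*, vol. 64, no. 7, pp. 2861–2868, 2019.

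[2] G. Qu and N. Li, "On the exponential stability of primal-dual gradient dynamics," *IEEE Control Syst. Lett.*, vol. 3, no. 1, pp. 43–48, 2019.

[3] I. K. Ozaslan, P. Patrinos, and M. R. Jovanović, "Stability of primal-dual gradient flow dynamics for multi-block convex optimization problems," arXiv:2408.15969.

[4] H. Mohammadi and M. R. Jovanović, "On the noise amplification of primal-dual gradient flow dynamics based on proximal augmented Lagrangian," in *Proc. American Control Conference*, 2022.

[5] J. W. Simpson-Porco, B. K. Poolla, N. Monshizadeh, and F. Dörfler, "Input-output performance of linear-quadratic saddle-point algorithms with application to distributed resource allocation problems," *IEEE Trans. Automat. Control*, vol. 65, no. 5, pp. 2032–2045, 2020.

[6] X. Zhang, N. S. Aybat, and M. Gürbüzbalaban, "Robust accelerated primal-dual methods for computing saddle points," arXiv:2111.12743.

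[7] K. Liu, M. Chen, S. Xiong, Y. Xia, and Z. Sun, "Equilibrium bias and convergence in augmented primal-dual dynamics with sampled constraints," arXiv:2609.13925.

[8] M. Burger, M. J. Ehrhardt, L. Kuger, and L. Weigand, "Analysis of primal-dual Langevin algorithms," arXiv:2405.18098.

[9] Y. Cai, S. Mitra, X. Wang, and A. Wibisono, "On the convergence of min-max Langevin dynamics and algorithm," arXiv:2412.20471.

[10] P. F. Valsecchi Oliva, O. D. Akyildiz, and A. Duncan, "Uniform-in-time convergence bounds for persistent contrastive divergence algorithms," arXiv:2510.01944.

[11] L. F. O. Chamon, M. R. Karimi, and A. Korba, "Constrained sampling with primal-dual Langevin Monte Carlo," in *Proc. NeurIPS*, 2024.

[12] A. Durmus, S. Majewski, and B. Miasojedow, "Analysis of Langevin Monte Carlo via convex optimization," *J. Mach. Learn. Res.*, vol. 20, 2019; arXiv:1802.09188.

[13] O. Güler, "Barrier functions in interior point methods," *Math. Oper. Res.*, vol. 21, no. 4, pp. 860–885, 1996.

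[14] S. Bubeck and R. Eldan, "The entropic barrier: a simple and optimal universal self-concordant barrier," in *Proc. COLT*, 2015.

[15] J. C. Willems, "Dissipative dynamical systems, Part II: Linear systems with quadratic supply rates," *Arch. Ration. Mech. Anal.*, vol. 45, pp. 352–393, 1972.

[16] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[17] S. Boyd and L. Vandenberghe, *Convex Optimization*. Cambridge University Press, 2004.

[18] G. Szegő, *Orthogonal Polynomials*, 4th ed. American Mathematical Society, 1975.

[19] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, pp. 335–343, 1973.

[20] M. Fradelizi, "Sections of convex bodies through their centroid," *Arch. Math.*, vol. 69, pp. 515–522, 1997.
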